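# Exact Minimax Error of Classification by a Multidimensional Bayesian Threshold for a Mixture with Varying Concentrations

Claude

*Autonomous unpublished manuscript*

**Keywords:** multidimensional Bayesian threshold, mixture with varying concentrations, minimax excess error, exact constant, adaptation.

**Mathematics Subject Classification:** 62H30, 62G20, 62C20.

## ABSTRACT

Two-class rules with $n$ thresholds are studied when the learning sample comes from a mixture with varying concentrations and the densities of the components are arbitrary. The minimax excess error is shown to be $(\kappa+o(1))\sqrt{n\ell/I_N}$ as $n\to\infty$ and $n/I_N\to0$. Here $\ell$ bounds the error of the Bayesian threshold, $I_N$ is an explicit function of the concentrations, and $\kappa$ is a universal constant. One classifier attains this value without knowing $n$ or $\ell$. For equal prior probabilities, exact asymptotics are also found for every fixed Vapnik–Chervonenkis class.

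## 1. INTRODUCTION

In a mixture with varying concentrations the classes of the observed objects are hidden. Only the probability that each object belongs to the first class is known. Maiboroda [1] showed that weighted empirical distribution functions recover the components without bias. The same model describes learning from noisy labels and from several unlabelled data sets [2,3].

A numerical characteristic is usually turned into a decision by comparing it with one or several thresholds. Thresholds are estimated by empirical-Bayesian classification (EBC) or by minimization of the empirical risk (MER). For smooth densities, Ivan'ko [4] found the limit law of the error of EBC, and Ivan'ko and Maiboroda [5] investigated both estimators of a single threshold. Kubaychuk [6] studied the consistency of EBC for a threshold of any fixed dimension $n$.

These works concern particular methods at a fixed regular pair of densities. They leave open how small an error can be guaranteed by any method, and how many labelled observations a given mixture is worth.

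Even for labelled samples, the first question has mostly been answered up to constant factors. For a class of Vapnik–Chervonenkis (VC) dimension $d$ whose best rule has error $\ell$, the minimax excess error has order $\sqrt{d\ell/N}$ for large $N$. See Devroye and Lugosi [7] for the lower bound, and Mathiasen, Qian and Zhivotovskiy [8] for a matching upper bound at every $\ell$. Kontorovich and Pinelis [9] found the exact asymptotics $0.16997\ldots\sqrt{d/N}$ for the class of all subsets of $d$ points, where the problem splits into separate decisions. For corrupted labels, the general upper and lower bounds of van Rooyen and Williamson [2] involve different measures of corruption.

We answer both questions exactly, to first order, for threshold-based rules.

* The minimax excess error is $(\kappa+o(1))\sqrt{n\ell/I_N}$, uniformly over all arrays of concentrations (Theorem 3.3.2). Thus the mixture is worth $2I_N$ labelled observations.
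* The constant $\kappa$ is the value of a Gaussian decision problem, and $1/4<\kappa<4/5$ (Lemma 3.1.1). In particular, it exceeds the constant of [9].
* Not knowing the dimension of the threshold or its error costs nothing, even in the constant (Theorem 3.3.1).
* For equal prior probabilities, an exact constant exists for every fixed VC class, including rules with a fixed number of thresholds (Theorem 3.4.1).

The passage from minimax risk to Bayes risk under a moment constraint follows the method of Pinsker [10] and of Donoho and Johnstone [11]. The additional difficulty here is that the densities may oscillate or concentrate on every scale, and the location of the region where the classes overlap is unknown.

## 2. SETTING OF THE PROBLEM

An object belongs to class $i=1,2$ with known probability $p_i>0$. Its characteristic then has an unknown distribution $H_i$. Until Section 3.4, the $H_i$ are arbitrary distributions on $\mathbb R$ having densities. Put

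$$\mu_i=p_iH_i,\qquad \mu=\mu_1+\mu_2,\qquad u=\mu_1-\mu_2,\qquad p_*=\min(p_1,p_2).$$

The probability of error of a classifier $g:\mathbb R\to\{1,2\}$ is

$$L(g)=p_1-u(\{g=1\}).\tag{1}$$

Let $G_n$ be the set of classifiers with at most $n$ thresholds. The error of the $n$-dimensional Bayesian threshold is $L_n=\inf_{g\in G_n}L(g)\le p_*$.

The learning sample consists of independent $\xi_1,\dots,\xi_N$ with distributions

$$P_j=w_jH_1+(1-w_j)H_2 .$$

The concentrations $w_j=w_{j:N}\in[0,1]$ are known and not all equal. Their empirical variance is $\Delta_N$. For $0<\ell\le p_*$, the minimax excess error is

$$R_N(n,\ell)=\inf_{\hat g}\ \sup_{H_1,H_2:\ L_n\le\ell}\ \bigl(\mathsf EL(\hat g)-L_n\bigr).$$

The infimum is over all classifiers built from the sample. They may be randomized and may have any number of thresholds. We write $R_N^0(n,\ell)$ when the supremum is further restricted to pairs for which some $g\in G_n$ is optimal among all measurable classifiers.

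**The weights.** Put

$$\omega_j=\frac{w_j}{p_1}+\frac{1-w_j}{p_2},\qquad q_j=\frac{w_j}{p_1\omega_j},\qquad \Omega=\sum_j\omega_j,\qquad \bar q=\frac1\Omega\sum_j\omega_jq_j,$$

$$I_N=\sum_j\omega_j(q_j-\bar q)^2,\qquad v=1/I_N .\tag{2}$$

Then $P_j=\omega_j\bigl(q_j\mu_1+(1-q_j)\mu_2\bigr)$. The weights

$$b_j=v(q_j-\bar q),\qquad c_j=2/\Omega+(1-2\bar q)b_j$$

give unbiased estimators $\hat u=\sum b_j\delta_{\xi_j}$ of $u$ and $\hat\mu=\sum c_j\delta_{\xi_j}$ of $\mu$. Direct calculation, using $I_N\le\Omega\bar q(1-\bar q)$, gives

$$|b_j|\le v,\quad |c_j|\le v,\quad \sum b_j^2\omega_j=v,\quad \sum c_j^2\omega_j\le v,\quad \hat\mu(\mathbb R)=1.\tag{3}$$

In particular, the measures $\sum b_j^2P_j$ and $\sum c_j^2P_j$ do not exceed $v\mu$.

**The constant.** For $\gamma\in\{0,1\}^m$, let $k(\gamma)$ be the number of runs of equal symbols. Let $(\theta,\gamma)\in\mathbb R^m\times\{0,1\}^m$ have a finitely supported distribution $Q$. Let $Y=\theta+Z$, where $Z$ is an independent standard normal vector. Define

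$$\rho(Q)=\inf_{\varphi:\mathbb R^m\to[0,1]^m}\mathsf E\langle\theta,\gamma-\varphi(Y)\rangle,\qquad \kappa=\sup_{m,Q}\frac{\rho(Q)}{\sqrt{m\,\mathsf Ek(\gamma)}}.\tag{4}$$

Call a pair $(\theta,\gamma)$ *concordant* if $(2\gamma_i-1)\theta_i\ge0$ for all $i$. The constant $\kappa_0$ is defined by (4) with $Q$ supported on concordant pairs.

**The classifier.** Fix an integer $K\ge8$ and put $\varepsilon=1/K$. Order the observations by $w_j$ and deal them cyclically into $K$ groups. Three groups form subsamples 1, 2, 3, and the others form subsample 0. Applying the formulas above within subsample $i$ gives $v_i$, $\hat u_i$ and $\hat\mu_i$.

We have $I_N=\min_{0\le t\le1}\sum\omega_j(q_j-t)^2$. The summand is a convex function of $w_j$ with values in $[0,1/p_*]$, so its sums over two groups differ by at most $4/p_*$. Therefore, for $I_N\ge4K^2/p_*$,

$$v\le v_0\le(1+8\varepsilon)v,\qquad v_1,v_2,v_3\le v':=2v/\varepsilon.\tag{5}$$

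For $\lambda>0$ put

$$a=\varepsilon\lambda,\qquad \eta=\varepsilon^3,\qquad \sigma=\eta\lambda,\qquad s=\sigma^2/v_0,\qquad m=K^7 .$$

A classifier $\hat g_\lambda$ is built in three steps.

1. Move along the line from left to right. Make a cut as soon as the current piece has $\hat\mu_1$-mass at least $2s$, with at most $\lfloor1/(2s)\rfloor$ cuts in all. The resulting intervals are called *cells*.
2. A cell $C$ is *quiet* if $|\hat u_2(J)|\le5a$ for all intervals $J\subset C$. In any other cell, assign to class 1 a finite union of intervals $\hat A\subset C$ maximizing $\hat u_2(A)-2a\,t(A)$. Here $t(A)$ is the number of thresholds of $A$ inside $C$.
3. List the quiet cells from left to right and group them into blocks of $m$. For each complete block, form the vector $Y=(\hat u_0(C)/\sigma)_C$ and assign its cells to class 1 with probabilities $\varphi(Y)$. The function $\varphi$ is given by Lemma 3.1.2 with $A_0=(m+6)K^2$. The remaining cells go to class 1.

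Finally, consider the values $\lambda_i=\sqrt v\,(1+\varepsilon)^{-i}$, $i\ge1$, that are at least $v$. The classifier $\hat g$ is the one among the $\hat g_{\lambda_i}$ that maximizes

$$\hat u_3(\{\hat g_{\lambda_i}=1\})-i^2\sqrt v .$$

Neither $n$ nor $\ell$ enters this construction.

## 3. MAIN RESULTS

### 3.1. The Gaussian Problem

**Lemma 3.1.1.** $1/4<\kappa_0\le\kappa<4/5$.

**Proof.** *Lower bound.* Let $\gamma$ be a stationary symmetric Markov chain that switches with probability $2/5$. Put $\theta_i=d(2\gamma_i-1)$ with $d=0.78$. Then $\mathsf Ek(\gamma)/m\to2/5$, and each wrong decision costs $d$. Even when both neighbours of $\gamma_i$ are revealed, the probability of an error in $\gamma_i$ is at least

$$0.48\,\Phi(-d)+0.36\,\Phi\Bigl(-d-\frac{\ln1.5}{d}\Bigr)+0.16\,\Phi\Bigl(-d+\frac{\ln1.5}{d}\Bigr)>0.2029,$$

where $\Phi$ is the normal distribution function. Hence $\kappa_0\ge0.78\cdot0.2029/\sqrt{0.4}>1/4$.

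*Upper bound.* Put $\hat\gamma=\mathsf E[\gamma\mid Y]$. Since $\mathsf E\langle\gamma-\hat\gamma,Y\rangle=0$ and $\mathsf E\langle\gamma,Z\rangle=0$,

$$\rho(Q)\le\mathsf E\langle\theta,\gamma-\hat\gamma\rangle=\mathsf E\langle\hat\gamma,Z\rangle .$$

Write $\mathrm{TV}(x)=\sum_{i=0}^m|x_{i+1}-x_i|$, where $x_0=x_{m+1}=0$. For $r>0$, let $\zeta$ maximize $\langle x,Z\rangle-\frac r2\mathrm{TV}(x)-\frac12|x|^2$. The optimality condition implies $\langle x,Z-\zeta\rangle\le\frac r2\mathrm{TV}(x)$ for every $x$. By convexity, $\mathsf E\,\mathrm{TV}(\hat\gamma)\le\mathsf Ek(\gamma)+1$.

The vector $\zeta$ is symmetric and independent of $\gamma$. With $e_i=|\hat\gamma_i-\gamma_i|$ and $z_i=(1-2\gamma_i)\zeta_i$, we therefore get

$$\rho(Q)\le\tfrac r2(\mathsf Ek+1)+\sum_i\mathsf Ee_iz_i .$$

Conditioning on $Y$ shows that $\mathsf E(e_i-2e_i^2)=0$. Also, $z_i$ has the same law as $\zeta_i$. So for $h>0$,

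$$\mathsf Ee_iz_i=\mathsf E\bigl[e_i(z_i+h)-2he_i^2\bigr]\le\frac{\mathsf E(\zeta_i+h)_+^2}{8h}.\tag{6}$$

To bound the right side, fix $y>0$. Suppose that the set $D=\{i:\zeta_i>y\}$ consists of $j$ maximal intervals. Lowering $\zeta$ on $D$ by a small amount cannot increase the maximized function. This gives

$$\sum_i(\zeta_i-y)_+\le\sum_{i\in D}(Z_i-y)-rj .$$

Represent the $Z_i$ as unit increments of a Wiener process $W$. Reflect $W_t-yt$ in $[0,r]$, starting from 0, and let $U_t$ be the total push at the upper boundary. On any interval, the increment of $W_t-yt$ is at most $r$ plus the increment of $U$. The last sum is thus at most $U_m$.

Itô's formula for the nonnegative function $e^{2yx}-1-2yx$ gives $2y(e^{2ry}-1)\mathsf EU_m\le2y^2m$. Consequently,

$$\sum_i\mathsf E(\zeta_i-y)_+\le mS(y),\qquad S(y)=\frac y{e^{2ry}-1}.$$

Now use the symmetry of $\zeta$ and the identity

$$(x+h)_+^2=h^2+2hx+2\int_0^\infty(x-y)_+\,dy+2\int_0^h(-x-y)_+\,dy$$

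with $h=1/r$. Since $2\int_0^\infty S=\pi^2/(12r^2)$ and $2\int_0^{1/r}S<0.62/r^2$, inequality (6) yields

$$\rho(Q)\le\inf_{r>0}\Bigl(\frac r2(\mathsf Ek+1)+\frac{2.45\,m}{8r}\Bigr)\le0.79\sqrt{m(\mathsf Ek+1)} .$$

Apply this to $j$ independent copies of $Q$ placed side by side. The quantity $\rho$ is additive and the number of runs is subadditive. Letting $j\to\infty$ gives $\kappa\le0.79$. ∎

**Remark 3.1.1.** The quadratic correction in (6) is the one used in $Q$-aggregation [12]. The vector $\zeta$ is the slope of a taut string. The function $S$ is known from the theory of truncated variation [13] and of the taut string of a Wiener process [14].

**Lemma 3.1.2.** *For all $m$, $\eta>0$ and $A_0>0$ there is a continuous $\varphi:\mathbb R^m\to[0,1]^m$ such that*

$$\langle\theta,\gamma-\mathsf E\varphi(\theta+Z)\rangle\le\frac\kappa2\Bigl(\frac{k(\gamma)}\eta+\eta m\Bigr)+1\tag{7}$$

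*for all $\gamma$ and all $\theta\in[-A_0,A_0]^m$. If only concordant pairs are considered, $\kappa$ can be replaced by $\kappa_0$.*

**Proof.** The measurable maps $\varphi$ form a convex weak\* compact subset of $L^\infty$. The left side of (7) is affine and weak\* continuous in $\varphi$. By (4), every finitely supported $Q$ satisfies $\rho(Q)\le\frac\kappa2(\mathsf Ek/\eta+\eta m)$. The minimax theorem [15] gives one measurable $\varphi$ satisfying (7) for all pairs, without the term $+1$.

Approximate this map in $L^2$ of the Gaussian measure by a continuous map into $[0,1]^m$. By the Cauchy–Schwarz inequality, the left side of (7) changes arbitrarily little, uniformly on bounded sets of $\theta$. The argument for concordant pairs is the same. ∎

### 3.2. The Lower Bound

The numbers $p_1,p_2$ and $\ell\in(0,p_*]$ are fixed. We assume that

**(A).** $n=n_N\to\infty$ and $n/I_N\to0$.

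No convergence of the concentrations is required, and $\Delta_N$ may tend to zero.

**Theorem 3.2.1.** *Under condition (A),*

$$R_N(n,\ell)\ge(\kappa-o(1))\sqrt{n\ell v},\qquad R_N^0(n,\ell)\ge(\kappa_0-o(1))\sqrt{n\ell v}.$$

**Proof.** Fix $m$, a distribution $Q$ with $\rho(Q)>0$, and a small $\delta>0$. In this proof put

$$B=\Bigl\lfloor\frac{(1-\delta)n}{\mathsf Ek}\Bigr\rfloor,\qquad s=\frac{(1-2\delta)\ell}{Bm},\qquad\sigma=\sqrt{vs}.$$

By (A), $s\to0$ and $\sigma/s\to0$.

Take $Bm$ consecutive intervals $C$, grouped into $B$ blocks. Attach to the blocks independent copies of $(\theta,\gamma)$, and set

$$\mu_1(C)=s+(1-\bar q)\sigma\theta_C,\qquad\mu_2(C)=s-\bar q\sigma\theta_C .$$

On one more interval $C_0$ set

$$\mu_1(C_0)=\delta\ell-(1-\bar q)\sigma\sum_C\theta_C,\qquad\mu_2(C_0)=\delta\ell+\bar q\sigma\sum_C\theta_C .$$

Place the remaining masses $p_i-(1-\delta)\ell$ on two further intervals, one for each class. All densities are constant on each interval. Since $\sigma\sum|\theta_C|=O(\sigma/s)$, these are valid distributions for large $N$.

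Let $g$ assign $C$ to class 1 exactly when $\gamma_C=1$, and let it be optimal on the last three intervals. Then $L(g)\le\ell$ for large $N$. If $Q$ is supported on concordant pairs, $g$ is optimal among all classifiers. By the law of large numbers, $g\in G_n$ with probability tending to 1.

Let $f_C$ be the fraction of $C$ that a classifier $\hat g$ assigns to class 1. By (1),

$$L(\hat g)-L(g)\ge\sigma\sum_C\theta_C(\gamma_C-f_C).\tag{8}$$

The right side is $O(\sqrt{nv})$ in absolute value. So the event $g\notin G_n$ contributes $o(\sqrt{nv})$ to its expectation.

Consider one block, and reveal the parameters of all the others. Take as reference measure $\mathsf P_0$ the law of the sample when $\theta=0$ in this block. Under it, $P_j(C)=\omega_js$ and $P_j(C_0)=\omega_jd_j$, where $d_j\to\delta\ell$ uniformly. The likelihood ratio is

$$\Lambda(\theta)=\prod_j\bigl(1+\langle\theta,X_j\rangle\bigr),\qquad X_{jC}=\sigma(q_j-\bar q)\Bigl(\frac{\mathbf 1\{\xi_j\in C\}}s-\frac{\mathbf 1\{\xi_j\in C_0\}}{d_j}\Bigr).$$

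The $X_j$ are independent, centred and uniformly $o(1)$. Since $\sigma^2I_N=s$, the covariance matrix of their sum is the identity plus $O(s)$. By the Lindeberg theorem and expansion of the logarithm, the $\Lambda(\theta)$ converge jointly in law to $\exp(\langle\theta,Z\rangle-|\theta|^2/2)$. These variables and their limits are nonnegative with mean 1, so they are uniformly integrable.

The smallest possible expectation of $\sum\theta_C(\gamma_C-f_C)$ over this block is

$$\mathsf E\langle\theta,\gamma\rangle-\sum_C\mathsf E_0\Bigl(\int\theta_C\Lambda(\theta)\,dQ\Bigr)_+ .$$

It therefore tends to $\rho(Q)$, uniformly in the revealed parameters. Thus the expectation of (8) is at least

$$B\sigma(\rho(Q)-o(1))\ge(1-2\delta-o(1))\frac{\rho(Q)}{\sqrt{m\,\mathsf Ek}}\sqrt{n\ell v}.$$

It remains to let $\delta\to0$ and take the supremum over $Q$. ∎

### 3.3. The Adaptive Upper Bound and the Exact Asymptotics

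For a signed measure $X$, an interval $C$ and $a>0$, put

$$T_a(X;C)=\sup\sum_i\bigl(|X(J_i)|-a\bigr).$$

The supremum is over finite, possibly empty, families of disjoint intervals $J_i\subset C$.

**Lemma 3.3.1.** *Let $X=\sum d_j(\delta_{\xi_j}-P_j)$, where $|d_j|\le d$, and let $V=\sum d_j^2P_j(C)$. Then*

$$\mathsf ET_a(X;C)\le\min\Bigl(\frac{4V}a,\ \frac{96V(V+d^2)}{a^3}\Bigr).$$

**Proof.** The functional $T_a$ is convex. By symmetrization, we may replace $X$ by $2\sum\epsilon_jd_j\delta_{\xi_j}$ with independent random signs $\epsilon_j$. Condition on the sample. Let $\beta_1,\beta_2,\dots$ be the signed masses in $C$ from left to right, and let $W=\sum\beta_i^2$.

Put $x_0=0$. Let $x_i$ be the point of $[-a/2,a/2]$ nearest to $x_{i-1}+\beta_i$, and let $o_i=|x_{i-1}+\beta_i-x_i|$. The absolute mass of an interval is at most $a$ plus the sum of its $o_i$. Hence $T_a\le\sum o_i$. Moreover,

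$$(x_{i-1}+\beta_i)^2\ge x_i^2+ao_i,\qquad(x_{i-1}+\beta_i)^4\ge x_i^4+\tfrac12a^3o_i .$$

Average over the signs and sum over $i$. The first inequality gives $\mathsf E\sum o_i\le W/a$ and $\mathsf Ex_i^2\le\sum_{l\le i}\beta_l^2$. The second then gives $\mathsf E\sum o_i\le6W^2/a^3$. Finally, $\mathsf EW=4V$ and $\mathsf EW^2\le16V(V+d^2)$. ∎

We return to the notation of Section 2 and write $T_C=T_a(\hat u_2-u;C)$.

**Lemma 3.3.2.** *Let a classifier $g$ have $k$ thresholds inside a cell $C$, and let $A=C\cap\{g=1\}$.*

*(i) If $C$ is not quiet, then $u(A)-u(\hat A)\le4ak+T_C$.*

*(ii) If $C$ is quiet and $\gamma_C=\mathbf 1\{x\in A\}$ for some $x\in C$, then*

$$|u(C)|\le6a+T_C,\qquad u(A)-\gamma_Cu(C)\le6ak+T_C .$$

*In this case the contribution of $C$ to $L(g)$ is at least $\mu(C)/2-3a(k+1)-T_C/2$.*

**Proof.** Put $F(A)=u(A)-u(C)/2$, and define $\hat F$ in the same way from $\hat u_2$. If $A$ has $t$ thresholds, $F(A)$ is half a signed sum of the masses of $t+1$ intervals. Hence

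$$|\hat F(A)-F(A)|\le\tfrac12\bigl((t+1)a+T_C\bigr).$$

With $\hat t=t(\hat A)$, the definition of $\hat A$ gives

$$u(A)-u(\hat A)\le\bigl(\tfrac52k-\tfrac32\hat t+1\bigr)a+T_C .$$

This proves (i) unless $k=\hat t=0$.

In that case suppose that $\hat A=C$. The case $\hat A=\emptyset$ is symmetric. Comparing $C$ with $C\setminus J$ and with $J$, we obtain

$$-4a\le\hat u_2(J)\le\hat u_2(C)+4a$$

for every interval $J\subset C$. Since $C$ is not quiet, this forces $\hat u_2(C)>a$. Therefore $u(C)\ge-T_C$, and (i) follows.

In a quiet cell, any $j$ disjoint intervals satisfy $\sum|u(J_i)|\le6aj+T_C$. All claims in (ii) follow from this, since the contribution of $C$ to $L(g)$ equals $\mu(C)/2-F(A)$. ∎

**Lemma 3.3.3.** *There are an absolute constant $C_1$ and a constant $C_2=C_2(K,p_1)$ with the following property. If $C_2v\le\lambda\le\sqrt v/C_2$, then for all $H_1,H_2$, all $n$ and all $g\in G_n$,*

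$$\mathsf EL(\hat g_\lambda)-L(g)\le\frac\kappa2\Bigl(\lambda n+\frac{vL(g)}\lambda\Bigr)+C_1\varepsilon\Bigl(\lambda n+\frac v\lambda\Bigr).\tag{9}$$

*If $g$ is optimal among all classifiers and $\varphi$ is chosen for concordant pairs, then (9) holds with $\kappa_0$.*

**Proof.** We fix $K$ and let $\lambda/v\to\infty$, $\lambda^2/v\to0$. All limits are uniform in $n$, $g$, the distributions and the concentrations. Constants in $O(\cdot)$ are absolute. There are at most $M=\lfloor1/(2s)\rfloor+1$ cells. Since $s$ has order $\lambda^2/v$,

$$s\to0,\qquad \lambda/s\to0,\qquad Mv'\to0,\qquad\lambda=o(v/\lambda).$$

*The masses of the cells.* Every cell except the last has $\hat\mu_1$-mass in $[2s,2s+v']$. Since $\hat\mu_1(\mathbb R)=1$, the mass of the last lies in $[-Mv',2s]$. For every $t>0$,

$$\sum_C|\hat\mu_1(C)-\mu(C)|\le Mt+T_t(\hat\mu_1-\mu;\mathbb R).$$

Put $D=\sum_C|\mu(C)-2s|$. By Lemma 3.3.1,

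$$\mathsf ED\le\delta^2:=2Mv'+2s+4\sqrt{Mv'}\to0.\tag{10}$$

*The noise inside the cells.* Put $T=\sum_CT_C$ and condition on subsample 1. Use the second bound of Lemma 3.3.1 for cells with $\mu(C)\le4s$. The other cells have total mass at most $2D$, and for them use the first bound. With (5) and (10) this gives

$$\mathsf ET\le\frac{96v'(4v's+v'^2)}{a^3}+\frac{8v'\delta^2}a=O(\varepsilon v/\lambda).\tag{11}$$

*The number of quiet cells.* Denote it by $M_0$. Lemma 3.3.2(ii) gives

$$sM_0\le L(g)+D/2+3a(n+M)+T/2 .$$

Here $\mathsf ED$, $aM$ and $\mathsf ET$ tend to zero. Hence

$$\frac{v_0s}\lambda\,\mathsf EM_0\le\frac{v_0L(g)}\lambda+o\Bigl(\lambda n+\frac v\lambda\Bigr).\tag{12}$$

*Reduction to blocks.* Choose $\gamma_C$ as in Lemma 3.3.2 for every quiet cell. If $g$ is optimal among all classifiers, we can do so with $(2\gamma_C-1)u(C)\ge0$. The sequence $(\gamma_C)$ changes its value at most $n$ times. Let $f_C$ indicate that $\hat g_\lambda$ assigns $C$ to class 1. By (1) and Lemma 3.3.2,

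$$L(\hat g_\lambda)-L(g)\le6an+T+\sum_{C\text{ quiet}}u(C)(\gamma_C-f_C).\tag{13}$$

Call a block *regular* if it is complete and each of its cells satisfies $|\mu(C)-2s|\le\delta s$ and $T_C\le ma$. There are at most $1+D/(\delta s)+T/(ma)$ other blocks. By Lemma 3.3.2(ii), they contribute to the last sum in (13) at most

$$6am+\frac{6amD}{\delta s}+7T .$$

By (10) and (11), the expectation of this quantity is $O(\varepsilon v/\lambda)$.

*Regular blocks.* Condition on subsamples 1 and 2. In a regular block, the vector $Y$ has mean $\theta=(u(C)/\sigma)_C\in[-A_0,A_0]^m$. Since $\lambda/s\to0$, both $\mu_1(C)$ and $\mu_2(C)$ equal $s(1+o(1))$. Hence $P_j(C)=\omega_js(1+o(1))\to0$, and by (3)

$$\operatorname{Cov}(Y_C,Y_{C'})=\frac1{\sigma^2}\sum_jb_j^2\bigl(P_j(C\cap C')-P_j(C)P_j(C')\bigr)=\mathbf 1\{C=C'\}+o(1).$$

The sum and the weights here refer to subsample 0. The summands of $Y$ are bounded by $v_0/\sigma\to0$, so $Y-\theta$ converges in law to $Z$.

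As $\varphi$ is bounded and continuous and $\theta$ is bounded, (7) eventually holds with $Y$ in place of $\theta+Z$ and 2 in place of 1. A regular block in which $(\gamma_C)$ has $k$ runs therefore contributes, in conditional expectation, at most

$$\frac\kappa2\Bigl(\lambda k+\frac{v_0s}\lambda m\Bigr)+2\sigma .$$

The number $B$ of regular blocks satisfies $mB\le M_0\le1/s$. In particular, $\lambda B\le\varepsilon v_0/\lambda$. Their total number of runs is at most $n+B$. Together they contribute at most

$$\frac\kappa2\Bigl(\lambda n+\frac{v_0s}\lambda M_0\Bigr)+O(\varepsilon v/\lambda).$$

Substituting in (13) and using (5), (11) and (12), we obtain (9). For concordant pairs the same argument applies with $\kappa_0$. ∎

**Theorem 3.3.1.** *For every $\delta>0$ there are $K=K(\delta)$ and $C_3=C_3(\delta,p_1)$ with the following property. For all concentrations, all $H_1,H_2$ and all $n$ with $C_3\le n\le I_N/C_3$, the classifier $\hat g$ satisfies*

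$$\mathsf EL(\hat g)\le L_n+\bigl(\kappa\sqrt{L_n}+\delta\bigr)\sqrt{n/I_N}.\tag{14}$$

*If $\varphi$ is chosen for concordant pairs, then (14) holds with $\kappa_0$ whenever $G_n$ contains a rule that is optimal among all classifiers.*

**Proof.** Fix $g\in G_n$ and put $\lambda_*=\sqrt{v\max(L(g),\varepsilon)/n}$. For large $C_3$, some $\lambda_i$ lies in $[\lambda_*/(1+\varepsilon),\lambda_*]$ and satisfies the conditions of Lemma 3.3.3. Its index is at most $c\ln n$, where $c$ depends only on $K$. By (9),

$$\mathsf EL(\hat g_{\lambda_i})-L(g)\le\bigl(\kappa\sqrt{L(g)}+O(\sqrt\varepsilon)\bigr)\sqrt{nv}.$$

Given the candidates, the variable $X_j=(\hat u_3-u)(\{\hat g_{\lambda_j}=1\})$ is centred and has variance at most $v'$. By the definition of $\hat g$,

$$L(\hat g)\le L(\hat g_{\lambda_i})-X_i+i^2\sqrt v+\sum_j\bigl(X_j-j^2\sqrt v\bigr)_+ .$$

Since $(x-t)_+\le x^2/(4t)$, the expectation of the last sum is at most $\sqrt v/\varepsilon$. The selection therefore costs at most $(c^2\ln^2n+1/\varepsilon)\sqrt v$. Choose first $K$ and then $C_3$ large, and take the infimum over $g$. For the last claim, take $g$ to be the optimal rule. ∎

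**Theorem 3.3.2.** *Under condition (A),*

$$R_N(n,\ell)=(\kappa+o(1))\sqrt{\frac{n\ell}{I_N}},\qquad R^0_N(n,\ell)=(\kappa_0+o(1))\sqrt{\frac{n\ell}{I_N}} .$$

**Proof.** Combine Theorems 3.2.1 and 3.3.1. ∎

**Remark 3.3.1.** For a labelled sample with $N_i$ objects of class $i$, we have $1/I_N=p_1/N_1+p_2/N_2$. If $N_i=p_iN$, then $I_N=N/2$. Hence an arbitrary mixture is asymptotically worth exactly $2I_N$ proportionally sampled labelled observations. For $p_1=p_2$ this number is $4N\Delta_N$. Among labelled samples of a given size, the best allocation has $N_i$ proportional to $\sqrt{p_i}$.

**Remark 3.3.2.** The $b_j$ are the unique minimizers of $\sum b_j^2\omega_j$ among weights giving an unbiased estimator of $u$. The weights used in [6] are affine in $w_j$. They agree with the $b_j$ only if $p_1=p_2$ or the concentrations take two values.

### 3.4. A Fixed Class of Rules

Now let $p_1=p_2=1/2$, and let the characteristic take values in any measurable space with measurable points. Let $\mathcal G$ be a countable class of sets of VC dimension $d<\infty$. Each set is identified with the rule assigning it to class 1. Denote by $R_N(\mathcal G)$ the minimax value of $\mathsf EL(\hat g)-\inf_{\mathcal G}L$ over all pairs $H_1,H_2$.

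Take distinct points $x_1,\dots,x_m$ and a probability vector $\nu$ with positive entries. Let $Z_\nu$ be a centred normal vector with covariance $\Sigma_\nu=\operatorname{diag}\nu-\nu\nu^{\top}$. Let $\theta$ be independent of $Z_\nu$, with a finitely supported distribution on the subspace $\sum\theta_i=0$. Put

$$c(\mathcal G)=\sup\ \inf_\varphi\ \mathsf E\Bigl[\max_{A\in\mathcal G}\sum_{x_i\in A}\theta_i-\langle\theta,\varphi(\theta+Z_\nu)\rangle\Bigr].$$

The supremum is over all these choices, and $\varphi$ takes values in $[0,1]^m$.

We use two standard consequences of symmetrization and chaining [16, Sections 2.2, 2.3, 2.6]. If $X=\hat u-u$ or $X=\hat\mu-\mu$, then by (3), for fixed $0<\delta\le1$ and $v\to0$,

$$\mathsf E\sup_{A,A'\in\mathcal G}X(A\triangle A')^2=O(dv),\tag{15}$$

$$\mathsf E\sup_{\mu(A\triangle A')\le\delta}|X(A)-X(A')|=O\Bigl(\sqrt{dv\delta\ln(e/\delta)}\Bigr)+o(\sqrt v).\tag{16}$$

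Both bounds are uniform in the distributions and concentrations. We also use the fact that the size of a $\delta$-separated subset of $\mathcal G$ in $L^1(\mu)$ is bounded by a number $M(\delta,d)$.

**Theorem 3.4.1.** *The constant $c(\mathcal G)$ is finite. If $N\Delta_N\to\infty$, then*

$$\sqrt{4N\Delta_N}\;R_N(\mathcal G)\to c(\mathcal G).$$

**Proof.** Here $q_j=w_j$, $\omega_j=2$ and $v/2=1/(4N\Delta_N)$.

*Lower bound.* With $\tau=\sqrt{v/2}$, put

$$\mu_1\{x_i\}=\nu_i/2+(1-\bar q)\tau\theta_i,\qquad\mu_2\{x_i\}=\nu_i/2-\bar q\tau\theta_i .$$

Then $u\{x_i\}=\tau\theta_i$ and $P_j\{x_i\}=\nu_i+2\tau(w_j-\bar q)\theta_i$. The total Fisher information is the quadratic form $\sum\theta_i^2/\nu_i$. As in Theorem 3.2.1, the likelihood ratios converge to those of the observation $\theta+Z_\nu$, and so do the Bayes risks. Thus the lower limit is at least $c(\mathcal G)$.

By (16) with $\delta=1$, MER has excess error $O(\sqrt{dv})+o(\sqrt v)$. Hence $c(\mathcal G)<\infty$.

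*Reduction to finitely many rules.* Split the sample as in Section 2 and fix a small $\delta$. Events of probability $o(\sqrt v)$ may be ignored, and on them the classifier is arbitrary.

Choose a maximal family of sets whose pairwise symmetric differences have $\hat\mu_1$-mass greater than $2\delta$. By (15), with probability $1-O(v)$ it has at most $M=M(\delta,d)$ members. The corresponding $\hat\mu_1$-balls of radius $2\delta$ then cover $\mathcal G$ and have $\mu$-diameter at most $6\delta$.

In the $l$-th ball choose $A_l$ maximizing $\hat u_2$ to within $v$. By (16), for $\delta$ small enough and $N$ large,

$$\mathsf E\bigl[\sup_{\mathcal G}u-\max_lu(A_l)\bigr]\le\varepsilon\sqrt v.\tag{17}$$

Let $C_1,\dots,C_m$, $m\le2^M$, be the atoms generated by the $A_l$. Choose $x_i\in C_i$.

*Gaussian approximation.* Now put $\tau=\sqrt{v_0/2}$, $\theta_i=u(C_i)/\tau$ and $Y_i=\hat u_0(C_i)/\tau$. Both vectors have zero sum, and $u(A_l)=\tau\sum_{x_i\in A_l}\theta_i$.

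The numbers $\nu_i=\tau^{-2}\sum_jb_j^2P_j(C_i)$, computed in subsample 0, form a probability vector. By Jensen's inequality, the covariance $\Sigma$ of $Y$ satisfies $\Sigma\preceq\Sigma_\nu$. By Chebyshev's inequality, subsample 3 estimates all $H_1(C_i),H_2(C_i)$ to within $v^{1/8}$, except with probability $o(\sqrt v)$. This gives consistent estimates $\hat\nu$ and $\hat\Sigma$.

From a fixed finite grid choose a positive probability vector $\nu'$ with $(1+\varepsilon)\nu'_i\ge\hat\nu_i+\varepsilon/(2m)$. The quadratic form of $\Sigma_\nu$ is $\min_t\sum\nu_i(y_i-t)^2$. It follows that $(1+\varepsilon)\Sigma_{\nu'}-\hat\Sigma$ is uniformly positive definite on the zero-sum subspace.

Add to $Y$ an independent centred normal vector with this covariance, and call the result $Y'$. The Lindeberg theorem applies to $Y-\theta$, and we have convolved with a nondegenerate normal law. So the total variation distance between the laws of $Y'$ and $\theta+\sqrt{1+\varepsilon}\,Z_{\nu'}$ tends to zero uniformly.

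*The decision.* As in Lemma 3.1.2, the minimax theorem and rescaling give a map $\varphi$ whose expected loss in this Gaussian model is at most $\sqrt{1+\varepsilon}\,c(\mathcal G)$ for every zero-sum $\theta$. Fix $h>0$. Assign $C_i$ according to the sign of $Y'_i$ if $|Y'_i|>h$. Otherwise assign it to class 1 with probability $\varphi_i(Y')$.

In both models the noise variances are at most 1. In the Gaussian model, using the sign increases the loss of coordinate $i$ by at most $|\theta_i|/(h+|\theta_i|)^2\le1/h$. For coordinates with $|\theta_i|\le2h$, the losses in the two models differ by $o(1)$. For the others, wrong decisions cost at most $4/|\theta_i|\le2/h$ in either model.

Together with (17), this bounds the excess error by

$$\tau\bigl(\sqrt{1+\varepsilon}\,c(\mathcal G)+3\cdot2^M/h+o(1)\bigr)+\varepsilon\sqrt v .$$

Let $N\to\infty$, then $h\to\infty$, and then $K\to\infty$. ∎

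**Remark 3.4.1.** The proof also applies to an ordinary i.i.d. labelled sample with unknown prior probabilities. Take $\hat u=N^{-1}\sum\pm\delta_{\xi_j}$, with signs given by the labels, and let $\hat\mu$ be the empirical measure. Replace $\Sigma_\nu$ by $\operatorname{diag}\nu$, drop the condition $\sum\theta_i=0$, and use $\mu_{1,2}=(\nu\pm\theta/\sqrt N)/2$ in the lower bound. Thus $\sqrt N$ times the minimax excess error of agnostic learning converges for every countable VC class.

## 4. CONCLUSION

The minimax excess error relative to an $n$-dimensional Bayesian threshold has been determined to first order, with no smoothness conditions on the components. Its dependence on the concentrations, on the dimension and on the level of error is explicit. The optimal value is attained without knowing the last two. For equal prior probabilities, an exact constant also exists for each fixed VC class.

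The constants $\kappa_0$ and $\kappa$ are given by the variational formula (4) and lie between $1/4$ and $4/5$. We have not found them in closed form. We have also not decided whether MER, or any method restricted to at most $n$ thresholds, attains them.

## REFERENCES

1. R.E. Maiboroda, *Ukr. Math. J.* 48 (1996), 618–622.
2. B. van Rooyen, R.C. Williamson, *Learning in the Presence of Corruption*, arXiv:1504.00091, 2015.
3. N. Lu, G. Niu, A.K. Menon, M. Sugiyama, *On the Minimal Supervision for Training Any Binary Classifier from Only Unlabeled Data*, arXiv:1808.10585, 2018.
4. Yu.O. Ivan'ko, *Theory Probab. Math. Stat.* 70 (2005), 53–60.
5. Yu.O. Ivan'ko, R.E. Maiboroda, *Theory Probab. Math. Stat.* 74 (2007), 37–47.
6. O. Kubaychuk, *EBC-Estimator of Multidimensional Bayesian Threshold in Case of Two Classes*, *J. Stat. Theory Appl.* 19 (2020).
7. L. Devroye, G. Lugosi, *Pattern Recognit.* 28 (1995), 1011–1018.
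8. M.E. Mathiasen, J. Qian, N. Zhivotovskiy, *An Optimal Agnostic PAC Algorithm*, arXiv:2608.06363, 2026.
9. A. Kontorovich, I. Pinelis, *Ann. Stat.* 47 (2019), 2822–2854.
10. M.S. Pinsker, *Probl. Inf. Transm.* 16 (1980), 120–133.
11. D.L. Donoho, I.M. Johnstone, *Probab. Theory Relat. Fields* 99 (1994), 277–303.
12. D. Dai, P. Rigollet, T. Zhang, *Ann. Stat.* 40 (2012), 1878–1905.
13. R.M. Łochowski, P. Miłoś, *Stoch. Process. Appl.* 123 (2013), 446–474.
14. M.A. Lifshits, A.A. Podchishchailov, *Asymptotic Distribution of the Derivative of the Taut String Accompanying Wiener Process*, preprint, 2024.
15. K. Fan, *Proc. Natl. Acad. Sci. USA* 39 (1953), 42–47.
16. A.W. van der Vaart, J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, NY, USA, 1996.
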